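# Private Learning on Trust Graphs: It Takes a Common Friend

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the trust graph model of differential privacy, each agent holds one record, trusts its neighbors, and requires privacy against everyone else. Known results concern sums and tasks that reduce to sums. We ask how complex a concept class a given trust graph can learn. Let $\omega_2(G)$ be the largest number of agents whose neighborhoods pairwise intersect. On every graph, the largest VC dimension for which purely private prediction is always possible is of order $\omega_2(G)$, however many agents there are. The upper bound runs a centralized learner on a virtual clique, and the lower bound covers all interactive protocols. When a whole hypothesis must be published, our bounds match up to constants on several graph families, and up to a square and a logarithm in general. In particular, learning parities takes exponentially many agents on graphs of bounded degree.

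## 1 INTRODUCTION

People who would not give their data to a company may still share it with relatives or colleagues. Ghazi et al. (2025) formalize this with a *trust graph* $G$ on $N$ agents. For each agent, everything seen outside its neighborhood must be differentially private (DP) with respect to its record. A complete graph gives the central model of DP, and an edgeless graph gives the local model.

Learning is well understood at these two extremes. A central curator learns any class of $2^d$ concepts from $O(d)$ records, whereas local protocols need $2^{\Omega(d)}$ records for parities (Kasiviswanathan et al., 2011). If only the label of one test point is released, a curator needs $O(d)$ records for any class of VC dimension $d$ (Dwork and Feldman, 2018). For intermediate graphs, Ghazi et al. (2025) study summation and build their learning algorithms on top of it. This leaves open which trust graphs have the learning power of a curator. To our knowledge, no lower bound for learning is known once neighborhoods overlap.

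Our construction resembles the way Achddou et al. (2024) extend a multitask online learner from cliques to arbitrary networks. Each agent hosts a computation for the virtual clique formed by its neighbors, who send it their data and fetch the result. The global quantity of interest then splits into a sum over hosts, and two agents can cooperate whenever they have a common neighbor. We apply a similar scheme to products of secret shares. It lets any set of agents with pairwise intersecting neighborhoods act as a curator. The largest such set has size $\omega_2(G)$, which can be quadratic in the maximum degree.

Our main contribution is the converse. We show that private prediction is possible for all classes of VC dimension at most $\omega_2(G)/312$, and impossible for some class of VC dimension $2\omega_2(G)+1$ (Corollary 5). This holds on every graph, with no limit on interaction or communication. For a testing problem with i.i.d. data the threshold is exact, so no protocol can stand in for a curator of $\omega_2(G)+1$ records (Theorem 6).

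We then consider protocols that publish a hypothesis, under pure or approximate DP (Theorem 7). Learning $d$-bit parities with $\mathrm{poly}(d)$ agents requires maximum degree $\Omega(\sqrt{d/\log d})$, and degree $O(\sqrt d)$ suffices on suitable graphs. These bounds are tight up to constants on forests, unit disk graphs, and unions of graphs of diameter two. On general graphs they leave a quadratic gap (Corollary 8).

### 1.1 Related works

**Trust graphs.** For summation, Ghazi et al. (2025) bound the squared error from above by the fractional domination number and from below by the packing number. Their lower bound fixes the records outside a packing, which turns any protocol into a local one. This step is unavailable in learning, where all records are drawn from the same distribution and all are informative.

**Learning without a curator.** Kasiviswanathan et al. (2011) relate local DP to statistical queries. Feldman and Ghazi (2017) extend this relation to parties holding $k$ records each, and use hyperplanes over large finite fields to separate consecutive values of $k$. Their model corresponds to a disjoint union of cliques. It is the closest precedent for our lower bounds, and we use the same kind of hard class. Parities are also hard for pan-private and non-interactive robust shuffle protocols (Cheu and Ullman, 2021), and for non-interactive multi-server protocols (Cheu and Yan, 2023). Restrictions on interaction matter, since interactive shuffle protocols with an honest majority can emulate a curator (Beimel et al., 2020).

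**Secure computation.** Our protocol is that of Goldreich et al. (1987), with a common neighbor replacing each oblivious transfer. Pairwise intersection of honest sets is the feasibility condition of Hirt and Maurer (2000). Impossibility results for secure computation, such as those of Kumaresan et al. (2016), do not rule out learning, because a learner may approximate, leak a bounded amount, and choose which records to use. We use the product structure of transcripts as in McGregor et al. (2010). Lemma 10 is a variant of the leakage resilience of random subspaces (Brakerski et al., 2010), and hybrid arguments that lower the dimension of a hidden subspace appear in Dodis et al. (2011).

## 2 PROBLEM SETTING

This section defines the model and recalls what a curator can do.

**Setting.** Let $G=(V,E)$ be an undirected graph with $V=[N]$. Let $\mathcal N_i$ consist of $i$ and its neighbors, and let $N_{\max}=\max_i|\mathcal N_i|$. Agent $i$ holds a record $x_i$ from a finite set $\mathcal R$. There is also a server, party $0$, which has no record and belongs to no neighborhood.

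A *protocol* is a finite schedule of messages from countable alphabets. Any two parties may communicate over a private channel. Each message is a function of the sender's record, its independent random seed, and the messages it has received. The last message is the *output*, which the server sends to itself.

**Definition 1** (Ghazi et al., 2025). Let $\mathrm{view}_i$ be the list of messages with at least one endpoint outside $\mathcal N_i$. A protocol is *$(\varepsilon,\delta)$-private on $G$* if, for all $i$, all $x,x'\in\mathcal R^N$ that differ only at $i$, and all events $F$,
$$
\mathbb P(\mathrm{view}_i\in F\mid x)\le e^\varepsilon\,\mathbb P(\mathrm{view}_i\in F\mid x')+\delta .
$$
When $\delta=0$ we say that it is *$\varepsilon$-private*.

Let $\mathcal H$ be a class of binary functions on a finite domain. The records are i.i.d. pairs $(z,h(z))$, where $h\in\mathcal H$ and the law of $z$ are unknown. We study two tasks.

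1. In *prediction*, a fresh point $z$ is announced to all parties, and the output is a label. The protocol must be private for every $z$. Its error is the overall probability that the output differs from $h(z)$.
2. In *PAC learning*, the output is a hypothesis, not necessarily in $\mathcal H$. It must have error at most $1/5$ with probability at least $2/3$.

**Remark 1** (Comparison to Ghazi et al., 2025). We add the server only to make explicit that the output is released, and must therefore be private. Our lower bounds also apply to their robust model, which imposes more privacy constraints.

**Preliminaries.** We use the following facts about the central model.

**Theorem 1.** *Let $d\ge1$.*

*(a) (Dwork and Feldman, 2018) For $\varepsilon>0$ and $\alpha\in(0,1)$, every class of VC dimension at most $d$ has an $\varepsilon$-DP predictor with error less than $\alpha$ that uses $\lceil 6d/\alpha\rceil\,\lceil(6/\varepsilon)\ln(2/\alpha)\rceil$ records.*

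*(b) (Kasiviswanathan et al., 2011) Every class of at most $2^d$ concepts has a $1$-DP learner that uses $O(d)$ records and has error at most $1/5$ with probability at least $3/4$.*

The constants in (a) are obtained as follows. Split the records into $k=\lceil(6/\varepsilon)\ln(2/\alpha)\rceil$ groups of size $n=\lceil6d/\alpha\rceil$. Each group votes using the one-inclusion predictor, whose error is at most $d/(n+1)<\alpha/6$ (Haussler et al., 1994). Output a label with probability proportional to $\exp(\varepsilon\cdot\mathrm{votes}/2)$, which is $\varepsilon$-DP. By Markov's inequality, a third or more of the votes are wrong with probability less than $\alpha/2$. Otherwise the output is wrong with probability at most $e^{-\varepsilon k/6}\le\alpha/2$.

Both algorithms may be assumed to use finitely many fair coins. Indeed, mixing in a uniform output with small probability makes all privacy inequalities strict, after which the probabilities can be rounded to dyadic numbers. The loss in accuracy is arbitrarily small.

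**Definition 2.** Two distinct agents $i,j$ are *linked* if $\mathcal N_i\cap\mathcal N_j\neq\emptyset$.

- A *virtual clique* is a set of pairwise linked agents. The size of the largest one is $\omega_2(G)$.
- A *$(c,m)$-coloring* partitions $V$ into $c$ classes, and each class into blocks of at most $m$ agents, so that agents in different blocks of the same class are not linked. The least $c$ for which a $(c,1)$-coloring exists is $\chi_2(G)$.

Every neighborhood is a virtual clique, and each agent is linked to at most $(N_{\max}-1)^2$ others. Hence
$$
N_{\max}\le\omega_2(G)\le\chi_2(G)\le N_{\max}^2. \tag{1}
$$

## 3 ALGORITHM AND ANALYSIS

We first show how to run any centralized algorithm on a virtual clique $C$. We then prove that nothing substantially better is possible.

For each ordered pair $(u,v)\in C^2$, including $u=v$, fix a *host* $j(u,v)\in\mathcal N_u\cap\mathcal N_v$. Write the centralized algorithm as a circuit over $\mathbb F_2$ whose inputs are the records of $C$ and fair coins. The value of each wire is stored as a sum $\sum_{u\in C}a_u$, where agent $u$ holds the *share* $a_u$.

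> **Algorithm 1** `VirtualCurator`
>
> **Requires:** virtual clique $C$, circuit $\mathcal A$
>
> **Init:** For a record bit, its owner's share is the bit and all other shares are $0$. Constants are assigned to a fixed agent in the same way. For a coin, each agent in $C$ draws a uniform share.
>
> **For** each addition gate: agents add their shares locally.
>
> **For** each multiplication gate, with input shares $(a_u)$ and $(b_u)$:
> 1. Each $u\in C$ *sends* $(a_u,b_u)$ to every $j\in\mathcal N_u$.
> 2. Each $j$ with $C\cap\mathcal N_j\ne\emptyset$ computes $y_j=\sum_{(u,v):\,j(u,v)=j}a_ub_v$, and draws uniform bits $(y_{j,u})_{u\in C\cap\mathcal N_j}$ subject to their sum being $y_j$.
> 3. Each $u\in C$ *fetches* $y_{j,u}$ from every $j\in\mathcal N_u$, and takes $\sum_{j\in\mathcal N_u}y_{j,u}$ as its share.
>
> **Finally:** agents send their shares of the output wires to the server, which adds them.

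**Lemma 2.** *If $\mathcal A$ is $(\varepsilon,\delta)$-DP in the central model, then `VirtualCurator` is $(\varepsilon,\delta)$-private on $G$, and its output has the law of $\mathcal A(x_C)$.*

*Proof.* At a multiplication gate, the new shares add up to
$$
\sum_{u\in C}\sum_{j\in\mathcal N_u}y_{j,u}=\sum_j y_j=\sum_{u,v\in C}a_ub_v=\Big(\sum_u a_u\Big)\Big(\sum_v b_v\Big),
$$
so the circuit is evaluated correctly.

Records outside $C$ are never used, so fix $i\in C$. Let $\Gamma$ consist of the coin shares of all agents $u\ne i$ and all bits $y_{j,u}$ with $u\neq i$. The shares of the agents $u\ne i$ are determined by $\Gamma$ and the other records $x_{-i}$. If $j\in\mathcal N_i$, then the bits $(y_{j,u})_{u\ne i}$ are fresh uniform bits, whatever $y_j$ is. If $j\notin\mathcal N_i$, then $j$ receives no share of $i$. By induction over the gates, the law of $\Gamma$ depends neither on $x_i$ nor on the coin shares of $i$. Those shares are uniform, so the coins of the circuit, and hence the output, are independent of $\Gamma$.

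All messages that $i$ sends or fetches as a member of $C$ during a gate stay inside $\mathcal N_i$. The other gate messages are determined by $\Gamma$ and $x_{-i}$. The final shares of $i$ equal the output minus the other shares. Thus $\mathrm{view}_i$ is a randomized post-processing of $\mathcal A(x_C)$ that does not use $x_i$. ∎

The protocol sends $O(|C|N_{\max})$ bits per gate. Except for the last step, it only uses edges of $G$.

### 3.1 Upper Bounds

Combining Lemma 2 with Theorem 1 gives the following.

**Corollary 3.** *Let $G$ be any graph. If $\omega_2(G)\ge\lceil 6d/\alpha\rceil\lceil(6/\varepsilon)\ln(2/\alpha)\rceil$, then every class of VC dimension at most $d$ has an $\varepsilon$-private prediction protocol with error at most $\alpha$. If $\omega_2(G)\ge C_0d$ for a universal constant $C_0$, then every class of at most $2^d$ concepts has a $1$-private PAC learner.*

The obvious alternative is to appoint one agent as curator for its neighbors, which gives it $N_{\max}$ records. A virtual clique can be much larger. In the $k\times k$ rook's graph, two agents are adjacent when they share a row or a column. There $N_{\max}=2k-1$, while $\omega_2(G)=k^2$.

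### 3.2 Lower Bounds

`VirtualCurator` discards every record outside one virtual clique. This looks wasteful when $N\gg\omega_2(G)$, but the next theorem shows that the other records do not help in the worst case. For a prime $q$, let $\mathcal H_{q,d}$ be the class of indicator functions of linear hyperplanes in $\mathbb F_q^{d+1}$.

**Theorem 4.** *The class $\mathcal H_{q,d}$ has VC dimension $d$. Let $G$ be any graph and let $d\ge2\omega_2(G)+1$. Then every $\varepsilon$-private prediction protocol for $\mathcal H_{q,d}$ has, for some target and distribution, error at least*
$$
\frac12-\frac{3\,(3e^{\varepsilon})^N}{\sqrt q}.
$$

Thus a curator needs $O(d)$ records for every $q$, while a graph with $\omega_2(G)<d/2$ needs $\Omega(\log q)$ agents at constant $\varepsilon$.

The proof replaces the agents' samples from the target hyperplane $W$ by samples from the whole space, one agent at a time. What agent $i$ leaks is determined by the messages crossing the boundary of $\mathcal N_i$. The difficulty is that these messages may contain the raw records of all agents linked to $i$. Those records can span $W$, so the leakage of $i$ can be tailored to $W$. We therefore first move the linked agents to a smaller random subspace of $W$, which no longer identifies $W$. By induction this barely changes the output, because virtual cliques among the agents linked to $i$ are smaller by one.

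Let $\mathrm{vc}(G)$ be the largest $d$ such that every class of VC dimension at most $d$ has a $1$-private prediction protocol on $G$ with error at most $1/4$. Taking $\alpha=1/4$ in Corollary 3 and $q$ large in Theorem 4 gives our main result.

**Corollary 5.** *For every graph $G$,*
$$
\lfloor\omega_2(G)/312\rfloor\le\mathrm{vc}(G)\le2\,\omega_2(G).
$$

The fractional domination number, which appears in the summation bound of Ghazi et al. (2025), does not determine $\mathrm{vc}(G)$. It equals $N/(2k-1)$ both for a union of cliques of size $2k-1$ and for a union of $k\times k$ rook's graphs. Yet $\mathrm{vc}(G)$ is of order $k$ in the first case and $k^2$ in the second.

For testing, the constant factors disappear. In the problem $\mathrm{Span}(r,q)$, each record consists of $r$ independent uniform vectors from an unknown subspace of $\mathbb F_q^{r^2}$, the same for all agents. This subspace is either the whole space or a uniformly random hyperplane. The *advantage* of a protocol with binary output is the difference between its acceptance probabilities in the two cases.

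**Theorem 6.** *Let $G$ be any graph and let $r\ge2$.*

1. *If $\omega_2(G)\ge r$, then some $1$-private protocol has advantage at least $1/16$ on $\mathrm{Span}(r,q)$.*
2. *If $\omega_2(G)<r$, then every $\varepsilon$-private protocol has advantage at most $2(3e^\varepsilon)^N/\sqrt q$.*

So Lemma 2 cannot be extended by even one record. This remains true if the data are i.i.d., the simulation is approximate, and the privacy parameter may increase to any finite value that does not depend on the record space.

## 4 PUBLISHING A HYPOTHESIS

Theorem 4 uses a target with so much entropy that no private message can identify it. That argument says nothing about small classes, such as parities, whose target a curator can publish outright. A second argument covers this case, and it also allows $\delta>0$. Recall that the parities are the functions $z\mapsto\langle s,z\rangle$ on $\mathbb F_2^d$.

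**Theorem 7.** *Suppose that $G$ has a $(c,m)$-coloring and that $\delta\le e^{-\varepsilon m}/(12N)$. If an $(\varepsilon,\delta)$-private protocol on $G$ PAC learns parities under the uniform distribution on $\mathbb F_2^d$, then*
$$
d\le c\,\big((1+3\varepsilon)m+2\log_2N+10\big).
$$

Take $m=1$, $c=\chi_2(G)$ and constant $\varepsilon$. By (1), we get $d=O(N_{\max}^2\log 2N)$. Graphs of bounded degree therefore need $2^{\Omega(d)}$ agents, as in the local model. With $\mathrm{poly}(d)$ agents one needs $N_{\max}=\Omega(\sqrt{d/\log d})$. This is nearly attained: by Corollary 3, a rook's graph with $N=O(d)$ and $N_{\max}=O(\sqrt d)$ suffices.

Let $\mathrm{pac}(G)$ be the largest $d$ such that every class of at most $2^d$ concepts has a $1$-private PAC learner on $G$.

**Corollary 8.** *For every graph $G$, up to universal constants,*
$$
\omega_2(G)+\log N\ \lesssim\ 1+\mathrm{pac}(G)\ \lesssim\ \chi_2(G)\log 2N\ \le\ \omega_2(G)^2\log 2N .
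$$
*If $G$ is a forest or a unit disk graph, then $1+\mathrm{pac}(G)=\Theta(N_{\max}+\log N)$. If every component of $G$ has diameter at most two and the largest has $n$ agents, then $1+\mathrm{pac}(G)=\Theta(n+\log N)$.*

On these families, the better of two simple strategies is optimal up to constants: use one virtual clique, or ignore trust and run a local protocol.

## 5 CONCLUSION

We showed that the largest virtual clique determines, on every trust graph, the VC dimension that private prediction can handle. Two questions are not resolved here: (1) whether $\mathrm{pac}(G)=O(\omega_2(G)+\log N)$ on all graphs, including expanders of large girth, and (2) whether Theorem 4 extends to approximate DP with $\delta=1/\mathrm{poly}(N)$.

## A Technical Proofs (Results from Section 3)

We begin with two lemmas that are also used in Appendix B. The first bounds the effect of changing the data distribution of unlinked blocks of agents. We write $\mu(f)$ for the mean of $f$ under $\mu$, and $\mathrm{TV}$ for total variation distance.

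**Lemma 9.** *Fix an $(\varepsilon,\delta)$-private protocol. Let $U_1,\dots,U_b\subseteq V$ be such that the sets $S_a=\bigcup_{i\in U_a}\mathcal N_i$ are pairwise disjoint, and let $\mu_a$ be a law for $x_{U_a}$. Let $\sigma_a$ be the list of messages with exactly one endpoint in $S_a$, and let $\xi_a=(\sigma_a,x_{S_a\setminus U_a})$.*

*There are functions $f_{a,\xi}:\mathcal R^{U_a}\to[0,e^{\varepsilon|U_a|}]$, determined by the protocol, $U_a$, $\mu_a$ and $\xi$, with the following property. Draw the records outside $\bigcup_aU_a$ from any law. Independently of them, draw the blocks $x_{U_a}$ either from $\bigotimes_a\mu_a$ or from another product law $\bigotimes_a\nu_a$. Then the two resulting output laws satisfy*
$$
\mathrm{TV}(O_\mu,O_\nu)\le\sum_{a=1}^b\Big(\mathbb E_\mu\big|\nu_a(f_{a,\xi_a})-\mu_a(f_{a,\xi_a})\big|+|U_a|\,e^{\varepsilon|U_a|}\,\delta\Big),
$$
*where $\mathbb E_\mu$ refers to the run in which the blocks have law $\bigotimes_a\mu_a$.*

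*Proof.* Let $\pi$ be the full transcript, and let $\pi_j$ be the messages sent or received by party $j$. The seeds are independent, so
$$
\mathbb P(\pi\mid x)=p_0(\pi_0)\prod_{j\in V}p_j(\pi_j,x_j).
$$
Here $p_j$ is the probability that $j$ sends the outgoing messages of $\pi_j$ when it is fed the incoming ones.

Let $\tau$ be $\pi$ without the messages that have both endpoints in the same $S_a$. The messages internal to $S_a$ appear only in the factors $p_j$ with $j\in S_a$. Summing them out gives
$$
\mathbb P(\tau\mid x)=\ell_0\big(\tau,x_{V\setminus\bigcup_aS_a}\big)\prod_{a=1}^b\ell_a(\xi_a,x_{U_a})
$$
for nonnegative functions $\ell_0,\dots,\ell_b$. Set $R_a=e^{\varepsilon|U_a|}$ and
$$
F_{a,\xi}=\frac{\ell_a(\xi,\cdot)}{\mu_a(\ell_a(\xi,\cdot))},\qquad f_{a,\xi}=\min\{F_{a,\xi},R_a\},
$$
with $F_{a,\xi}=0$ if the denominator vanishes. We drop $\xi_a$ from the notation.

By convexity of $\mathrm{TV}$, we may fix the records outside $\bigcup_aU_a$. If $\mathbb P_\mu(\tau)>0$, then $\mu_a(F_a)=1$ and $\mathbb P_\nu(\tau)=\mathbb P_\mu(\tau)\prod_a\nu_a(F_a)$. The output is part of $\tau$, and $(1-\prod_at_a)_+\le\sum_a(1-t_a)_+$ for all $t_a\ge0$. Therefore
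$$
\mathrm{TV}(O_\mu,O_\nu)\le\sum_a\mathbb E_\mu\big(1-\nu_a(f_a)\big)_+\le\sum_a\mathbb E_\mu\big|\nu_a(f_a)-\mu_a(f_a)\big|+\sum_a\mathbb E_\mu\big[1-\mu_a(f_a)\big].
$$

It remains to bound the last sum. We have $1-\mu_a(f_a)=\mu_a((F_a-R_a)_+)$. Moreover, $\mathbb P_\mu(\tau)F_a(y)=\mathbb P_\mu(\tau\mid x_{U_a}=y)$ for $y$ in the support of $\mu_a$. Hence
$$
\mathbb E_\mu\big[1-\mu_a(f_a)\big]=\mathbb E_{y\sim\mu_a}\sum_\tau\Big(\mathbb P_\mu(\tau\mid x_{U_a}=y)-R_a\,\mathbb P_\mu(\tau)\Big)_+ .
$$
For every $i\in U_a$ we have $\mathcal N_i\subseteq S_a$, so $\tau$ is part of $\mathrm{view}_i$. By group privacy, $\tau$ is $(\varepsilon|U_a|,\,|U_a|R_a\delta)$-DP with respect to $x_{U_a}$. Averaging this guarantee over the other blocks and over the alternative value of $x_{U_a}$ bounds the right-hand side by $|U_a|R_a\delta$. ∎

For a subspace $Y$ and a function $f$ of $m$ vectors, let $f[Y]$ denote the average of $f$ over $Y^m$.

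**Lemma 10.** *Let $A\subseteq X$ be finite-dimensional vector spaces over $\mathbb F_q$, and let $f:X^m\to[0,R]$. Let $Y$ be uniform among the subspaces with $A\subseteq Y\subseteq X$ and $\dim Y=\dim A+g$. Then*
$$
\mathbb E\,\big|f[Y]-f[X]\big|\le4R\,q^{(m-g)/2}.
$$

*Proof.* Suppose first that $Y$ is a hyperplane of $X$. There are $(q^{g+1}-1)/(q-1)\ge q^g$ choices for it. Let $\phi_Y=q^m\mathbf 1_{Y^m}-1$, so that $f[Y]-f[X]=\langle f,\phi_Y\rangle$ for the uniform measure on $X^m$. Two distinct hyperplanes intersect in codimension two, so the $\phi_Y$ are orthogonal. Their squared norms equal $q^m-1$. Bessel's inequality gives $\sum_Y\langle f,\phi_Y\rangle^2\le q^mR^2$, and hence
$$
\mathbb E\,|f[Y]-f[X]|\le Rq^{(m-g)/2}.
$$

In general, generate $Y$ from $X$ by repeatedly passing to a uniform hyperplane that contains $A$. By symmetry, the result has the required law. The triangle inequality gives the bound $R\sum_{j\ge g}q^{(m-j)/2}\le4Rq^{(m-g)/2}$. ∎

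### A.1 Hiding a Subspace from Small Virtual Cliques

Suppose that $\mathcal R$ contains a copy of $X^m$. We say that an agent *samples from* a subspace $Y\subseteq X$ if its record is uniform on $Y^m$, independently of the other records.

**Lemma 11.** *Fix an $\varepsilon$-private protocol, and let $U\subseteq V$ contain no virtual clique of size $k+1$. Let the records outside $U$ be independent, with arbitrary fixed laws. Let $O_Y$ be the output law when all agents in $U$ sample from $Y$. Let $A\subseteq X$, and let $Y$ be uniform among the subspaces between $A$ and $X$ of a given dimension, which is at least $\dim A+k(m+1)$. Then*
$$
\mathbb E_Y\,\mathrm{TV}(O_X,O_Y)\le\frac{3^{|U|}-1}{2}\,\beta,\qquad\text{where }\beta=\frac{4e^{\varepsilon N}}{\sqrt q}.
$$
*In particular, the left-hand side is at most $\eta:=2(3e^\varepsilon)^N/\sqrt q$.*

*Proof.* We use induction on $|U|$, for all values of the other parameters at once. The case $U=\emptyset$ is trivial, so assume $U\neq\emptyset$, which forces $k\ge1$.

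Order $U$, and switch its agents from $X$ to $Y$ one at a time. Call the expected total variation distance between two successive output laws the *cost* of the change. It suffices to show that the $t$-th switch costs at most $3^{t-1}\beta$.

Let $i$ be the $t$-th agent. Split the earlier agents into the set $U'$ of those linked to $i$ and the set $U''$ of the others. Then $|U'|\le t-1$. Also, $U'$ contains no virtual clique of size $k$, since $i$ could be added to it. Given $Y$, draw $B$ uniformly among the subspaces with
$$
A\subseteq B\subseteq Y,\qquad\dim B=\dim A+(k-1)(m+1).
$$
We perform the switch in three moves. The table shows the subspace from which each agent samples.

| | $U'$ | $U''$ | $i$ | later agents of $U$ |
|---|---|---|---|---|
| start | $Y$ | $Y$ | $X$ | $X$ |
| after move 1 | $B$ | $Y$ | $X$ | $X$ |
| after move 2 | $B$ | $Y$ | $Y$ | $X$ |
| after move 3 | $Y$ | $Y$ | $Y$ | $X$ |

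*Moves 1 and 3.* Condition on $Y$. The laws of the records outside $U'$ are then fixed. Apply the induction hypothesis with $(U',k-1,Y,B)$ in place of $(U,k,X,Y)$. Each of the two moves costs at most $(3^{t-1}-1)\beta/2$.

*Move 2.* Given $(B,Y)$, apply Lemma 9 with the single block $\{i\}$, with $\mu$ uniform on $X^m$ and $\nu$ uniform on $Y^m$. The cost is at most
$$
\mathbb E_{B,Y}\,\mathbb E_{\xi\sim P_{B,Y}}\big|f_\xi[Y]-f_\xi[X]\big|. \tag{2}
$$
Here $\xi=(\sigma,x_{\mathcal N_i\setminus\{i\}})$, the list $\sigma$ contains the messages with exactly one endpoint in $\mathcal N_i$, and $P_{B,Y}$ is the law of $\xi$ after move 1. The function $f_\xi$ takes values in $[0,e^\varepsilon]$, and it depends on neither $B$ nor $Y$.

Let $Q_B$ be the law of $\xi$ in the same experiment, except that $U''$ samples from $X$. This law does not depend on $Y$. For $u\in U''$ we have $\mathcal N_u\cap\mathcal N_i=\emptyset$. So $x_u$ is not one of the records in $\xi$, and every message of $\sigma$ has an endpoint outside $\mathcal N_u$ and belongs to $\mathrm{view}_u$. Conditioning on the records outside $U''$ and using group privacy gives
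$$
P_{B,Y}(\xi)\le e^{\varepsilon|U''|}Q_B(\xi)\le e^{\varepsilon(N-1)}Q_B(\xi)\qquad\text{for every }\xi .
$$
Given $B$, the space $Y$ is uniform among the subspaces of its dimension between $B$ and $X$, and $\dim Y-\dim B\ge m+1$. By Lemma 10, the quantity (2) is at most
$$
e^{\varepsilon(N-1)}\,\mathbb E_B\,\mathbb E_{\xi\sim Q_B}\,\mathbb E_{Y\mid B}\big|f_\xi[Y]-f_\xi[X]\big|\le e^{\varepsilon(N-1)}\cdot\frac{4e^\varepsilon}{\sqrt q}=\beta .
$$

The three moves together cost at most $(3^{t-1}-1)\beta+\beta=3^{t-1}\beta$. ∎

### A.2 Proof of Theorem 4

Let $X=\mathbb F_q^{d+1}$. A shattered set is linearly independent, because a hyperplane that contains some vectors contains their span. It also lies in a hyperplane, so it has at most $d$ elements. Conversely, $d$ vectors of a basis are shattered: a linear functional can take any values on them and the value $1$ on the remaining basis vector. So the VC dimension is $d$.

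Draw the target hyperplane $W$ uniformly. To generate a point, toss a fair coin $b$. Draw the point uniformly from $W$ if $b=1$, and uniformly from $X$ if $b=0$. Its label differs from $b$ with probability $1/(2q)$. Replace the labels of the $N$ records and of the test point by their coins. This changes the error by at most $(N+1)/(2q)$.

Condition on the agents' coins, and let $U$ be the set of agents whose coin is $1$. The records outside $U$ do not depend on $W$. Identifying $X$ with $X\times\{1\}$, the agents in $U$ sample from $W$ with $m=1$. Let $p(z)$ be the probability of output $1$ on test point $z$ when $U$ samples from $X$ instead. Let $\bar p$ be the average of $p(z)$ over $z\in X$. We apply Lemma 11 with $k=\omega_2(G)$ to the protocol run on $z$.

- If the test coin is $0$, then $z$ is uniform and independent of $W$. Taking $A=\{0\}$ shows that the output is $1$ with probability at least $\bar p-\eta$.
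- If the test coin is $1$, then given $z$, the hyperplane $W$ is uniform among those that contain $z$. We may take $A=\mathrm{span}(z)$, since $\dim W=d\ge1+2k$. The marginal law of $z$ puts mass $q^{-d}$ on $0$ and is uniform elsewhere, so it is within $1/q$ of uniform. Hence the output is $1$ with probability at most $\bar p+\eta+1/q$.

Averaged over $W$, the error is therefore at least
$$
\frac{\bar p-\eta}2+\frac{1-\bar p-\eta-1/q}2-\frac{N+1}{2q}=\frac12-\eta-\frac{N+2}{2q}\ge\frac12-\frac{3(3e^\varepsilon)^N}{\sqrt q}.
$$
Some $W$ attains at least this average. ∎

### A.3 Proof of Theorem 6

Suppose that $\omega_2(G)\ge r$. A virtual clique of $r$ agents holds $r^2$ vectors. If these are drawn from a hyperplane, they are linearly dependent. If they are drawn from the whole space, they are independent with probability $\prod_{j=1}^{r^2}(1-q^{-j})\ge1/4$. Consider the algorithm that computes whether they are independent and flips the answer with probability $3/8$. It is $1$-DP because $5/3\le e$, and its advantage is at least $\frac14\cdot\frac14$. Lemma 2 turns it into a protocol on $G$.

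Suppose that $\omega_2(G)\le r-1$. A hyperplane has dimension $r^2-1=(r-1)(r+1)$. Lemma 11 with $U=V$, $k=r-1$, $m=r$ and $A=\{0\}$ bounds the advantage by $\eta$. ∎

## B Technical Proofs (Results from Section 4)

### B.1 Proof of Theorem 7

The claim is trivial if $d<c+2$, so assume that $g=\lfloor(d-2)/c\rfloor\ge1$. Draw $s\in\mathbb F_2^d$ uniformly. Every record is then uniform on the $d$-dimensional space
$$
W_s=\{(z,\langle s,z\rangle):z\in\mathbb F_2^d\}.
$$
Given $s$, draw a uniformly random chain of subspaces
$$
\{0\}=B_0\subseteq B_1\subseteq\dots\subseteq B_c\subseteq W_s,\qquad\dim B_t=tg .
$$
For $t=1,\dots,c$ in this order, switch the agents of the $t$-th color class from $W_s$ to $B_t$.

Consider step $t$, and condition on $s,B_1,\dots,B_{t-1}$. Before the step, earlier classes sample from $B_1,\dots,B_{t-1}$ and all other agents sample from $W_s$. So the run before the step is independent of $B_t$. Moreover, $B_t$ is uniform among the subspaces between $B_{t-1}$ and $W_s$ of dimension $\dim B_{t-1}+g$.

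The blocks of class $t$ have disjoint neighborhoods. Apply Lemma 9 to them, with $\mu_a$ and $\nu_a$ the laws of independent uniform samples from $W_s$ and $B_t$. Then average over $B_t$ using Lemma 10. A block $U_a$ contributes at most
$$
4e^{\varepsilon m}2^{(m-g)/2}+|U_a|\,e^{\varepsilon m}\delta
$$
to the expected total variation distance. Summing over all blocks of all classes, the $c$ steps change the success probability by at most
$$
Ne^{\varepsilon m}\big(4\cdot2^{(m-g)/2}+\delta\big).
$$

After the last step, the records depend on $s$ only through the chain. Every $W_s$ contains the same number of chains. So, given the chain, $s$ is uniform on $\{s:B_c\subseteq W_s\}$. The space $B_c$ projects injectively onto the first $d$ coordinates, so this condition consists of $cg$ independent linear equations. It has $2^{d-cg}\ge4$ solutions.

Distinct parities disagree on half of the domain, so a hypothesis has error at most $1/5$ for at most one $s$. In the final experiment, the success probability is thus at most $1/4$. Using the assumption on $\delta$, we obtain
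$$
\frac23\le\frac14+\frac1{12}+4Ne^{\varepsilon m}2^{(m-g)/2}.
$$
Since $2\log_2e\le3$, this gives $g\le(1+3\varepsilon)m+2\log_2(12N)$. Finally, $d\le c(g+1)+1\le c(g+2)$, and $2\log_212+2\le10$. ∎

### B.2 Proof of Corollary 8

Corollary 3 gives $1+\mathrm{pac}(G)=\Omega(\omega_2(G))$. For the logarithmic term, assign $O(d)$ separate agents to each of the $2^d$ concepts. Each agent tells the server, through $1$-DP randomized response, whether its concept errs on its record. By Hoeffding's inequality and a union bound, all errors are estimated within $1/10$ with probability at least $2/3$. The concept with the smallest estimate then has error at most $1/5$. This uses $O(d2^d)$ agents on any graph, so $1+\mathrm{pac}(G)=\Omega(\log N)$.

The general upper bound is Theorem 7 with $(c,m)=(\chi_2(G),1)$, combined with (1). For the three families, it suffices to exhibit a coloring with constant $c$ and the stated block size.

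*Forests.* Root each tree, and color the agents by depth modulo $3$. The depths of linked agents differ by at most two. So linked agents of the same color have the same depth, and hence the same parent. Taking sets of siblings as blocks, with each root alone, gives a $(3,N_{\max})$-coloring.

*Unit disk graphs.* Here agents are points of the plane, adjacent when their distance is at most $1$. Tile the plane with half-open squares of side $3$, colored periodically in a $2\times2$ pattern. Agents in different squares of the same color are at distance more than $2$, so they are not linked. Each square splits into $25$ cells of diameter less than $1$, and each cell holds at most $N_{\max}$ agents. This gives a $(4,25N_{\max})$-coloring.

*Components of diameter at most two.* Each component is a virtual clique, so $\omega_2(G)=n$. The components are the blocks of a $(1,n)$-coloring. ∎
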